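\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{\delta^{-}_{2s}}
\newcommand{\du}{\delta^{+}_{2s}}

\title{A Short Proof of the Error Bound for Robust Log-Contrast Regression
with High-Dimensional Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on compositional covariates requires linear constraints on the
coefficients, and outliers in the response call for a robust loss. Hua, Xiao
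and Xin (2026) proved a finite-sample $\ell_1$ error bound for the estimator
that combines such constraints with the Huber loss and a Lasso penalty. In this
paper, we give a short, self-contained proof of their theorem. It uses
optimality only along the segment from the estimator to the true coefficient
vector, together with one matrix inequality that follows from H\"older's
inequality. Lagrange multipliers, weighted design matrices, restricted
orthogonality constants and decompositions into sparse vectors are not needed.
The proof also removes one of the three original assumptions and replaces the
factor $k_0+1/\kappa>1$ in the bound by a factor smaller than $3/4$.
\end{abstract}

\noindent\textbf{Keywords} Compositional data $\cdot$ Huber loss $\cdot$
Log-contrast regression $\cdot$ Non-asymptotic error bound $\cdot$ Restricted
isometry

\section{Introduction}

Microbiome sequencing measures the proportions of taxa in a sample rather than
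their absolute amounts. The log-contrast model of \citet{AB84} relates such
proportions to a response through their logarithms, with coefficients that sum
to zero. For problems with more taxa than samples, \citet{Lin14} added a Lasso
penalty, and \citet{Shi16} allowed a separate constraint for each group of
taxa. Both methods use the squared loss, so a few contaminated responses can
spoil the fit.

To protect against contamination, \citet{HXX26} used the loss of
\citet{Huber64} instead. Their main statistical result, Theorem~2 of their
paper, states that the resulting estimator $\hat\beta$ of an $s$-sparse vector
$\beta^*$ satisfies
\begin{equation}\label{eq:HXX}
  \|\hat\beta-\beta^*\|_1\le \frac{s\lambda\,(k_0+1/\kappa)}{\phi_0}.
\end{equation}
Here $\lambda$ is the penalty level, and the constants $k_0\ge1$, $\kappa>1$
and $\phi_0>0$ come from three assumptions, on the constraints, the noise and
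the design, respectively.

To our knowledge, theirs is the only earlier proof of \eqref{eq:HXX}. It
localizes the estimator by contradiction, and then projects the
Karush--Kuhn--Tucker (KKT) system to eliminate the multiplier, at the cost of
the factor $k_0$. Next, it integrates the derivative of the Huber score to form
a weight matrix depending on $\hat\beta$, and transfers the restricted isometry
bounds to the weighted design. Finally, it controls a cross term through two
external results on restricted orthogonality constants, from \citet{CZ13} and
\citet{Kang16}.

In this paper, we obtain \eqref{eq:HXX} from two inequalities for one quantity,
the prediction error on the observations with small noise. Optimality along a
single segment bounds this quantity from above, and yields the cone condition
and the localization on the way. A short matrix lemma bounds it from below.
Completing a square then gives the theorem, with a smaller constant and without
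the assumption on the constraints. The proof invokes no result from the
papers cited here.

Several of the ideas we use are known. The first-order inequality along a
segment is the two point inequality of \citet{vdG16}, and the cone argument is
standard for the Lasso \citep{BRT09}. Drawing curvature from the residuals in
the quadratic zone, and shrinking the error vector to stay in that zone, are
familiar from \citet{Loh17}, \citet{Fan18} and \citet{Sun20}. Our matrix lemma
is a robust null space property in the sense of \citet{FR13}. Such properties
are usually derived from restricted isometry by cutting the tail of a vector
into sorted blocks \citep{FR13,AS14}, or by writing the tail as a convex
combination of sparse vectors \citep{CZ13,CZ14}. We use instead the
``exceptional set'' of \citet[Lemma~2.1]{CT05}, who removed this set by an
infinite iteration in order to construct a dual certificate. Our observation is
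that, for the centered Gram matrix applied to the largest entries of the error,
the exceptional set can be absorbed in one line. This gives the constants that
\eqref{eq:HXX} requires.

Section~\ref{sec:model} recalls the model and the estimator.
Section~\ref{sec:analysis} contains the lemma, the assumptions, the theorem and
all proofs. Section~\ref{sec:conclusion} concludes.

\section{Robust Log-Contrast Regression}\label{sec:model}

\subsection{The Constrained Model}

Let $y\in\R^n$ be the response, and let $Z\in\R^{n\times p}$, with rows
$z_i^\top$, contain the logarithms of the observed proportions. The model is
\[
  y=Z\beta^*+\epsilon,\qquad C^\top\beta^*=0,
\]
where $C\in\R^{p\times m}$. In \citet{Lin14}, $C$ is a single column of ones.
In the subcomposition model of \citet{Shi16}, its columns are the indicators of
disjoint groups of taxa. We allow any $Z$ and any $C$. Following
\citet{Shi16}, let $P_C$ be the orthogonal projection onto the column space of
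$C$, and put $\widetilde Z:=Z(I_p-P_C)$, with rows $\widetilde z_i^\top$. Then
$Z\beta=\widetilde Z\beta$ whenever $C^\top\beta=0$.

\subsection{The Huber Estimator}

For $\tau>0$, the Huber loss $h_\tau(u)$ equals $u^2/2$ if $|u|\le\tau$ and
$\tau|u|-\tau^2/2$ otherwise. Its derivative is
\[
  \psi_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}.
\]
We use only that $\psi_\tau$ is nondecreasing and that $\psi_\tau(u)=u$ for
$|u|\le\tau$. Given $\lambda>0$, the estimator of \citet{HXX26} is any solution
$\hat\beta$ of
\begin{equation}\label{eq:estimator}
  \min_{\beta\in\R^p}\Big\{\frac1n\sum_{i=1}^n h_\tau(y_i-z_i^\top\beta)
  +\lambda\|\beta\|_1\Big\}
  \qquad\text{s.t.}\qquad C^\top\beta=0.
\end{equation}

\section{Non-asymptotic Error Analysis}\label{sec:analysis}

The analysis is deterministic. Let $S$ be the support of $\beta^*$ and let
$s:=|S|$. We take $s\ge1$; the trivial case $s=0$ is covered in
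Remark~\ref{rmk:end}. For $x\in\R^p$ and an index set $J$, the vector $x_J$
agrees with $x$ on $J$ and vanishes elsewhere. A vector is $k$-sparse if it has
at most $k$ nonzero entries. We first write the restricted isometry property
(RIP) in terms of a center and a radius.

\begin{definition}
Let $0\le\rho\le\mu$. A symmetric positive semidefinite matrix
$G\in\R^{p\times p}$ has the RIP of order $2s$ with center $\mu$ and radius
$\rho$ if
\[
  (\mu-\rho)\|x\|_2^2\le x^\top Gx\le(\mu+\rho)\|x\|_2^2
  \qquad\text{for all $2s$-sparse }x\in\R^p.
\]
\end{definition}

Our only lemma passes from sparse vectors to arbitrary ones.

\begin{lem}\label{lem:key}
Suppose that $G$ has the RIP of order $2s$ with center $\mu$ and radius $\rho$.
Then, for every $x\in\R^p$ and every set $T$ of $s$ indices,
\[
  \mu\|x_T\|_1\le\rho\|x\|_1+\sqrt{s(\mu+\rho)\,x^\top Gx}.
\]
\end{lem}

\begin{proof}
We may assume that $x\ne0$, that $T$ indexes the $s$ largest values of $|x_j|$,
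and, by scaling, that $\|x_T\|_2^2=s$. Then $\|x_T\|_1\le s$, and $|x_j|\le1$
for $j\notin T$.

Put $g:=(\mu I_p-G)x_T$. Let $J$ consist of $T$ and the indices of the $s$
largest values of $|g_j|$ outside $T$ (all indices if $p\le2s$). The principal
submatrix of $\mu I_p-G$ on $J$ has its eigenvalues in $[-\rho,\rho]$, so
\[
  \|g_J\|_2\le\rho\sqrt s\le\rho\|x_J\|_2 .
\]
For $j\notin J$, the choice of $J$ gives $s g_j^2\le\|g_J\|_2^2$, so
$|g_j|\le\rho$. H\"older's inequality on $J$ and on $J^c$, followed by
$x_j^2\le|x_j|$ for $j\notin T$, yields
\[
  \mu s-x_T^\top Gx=g^\top x
  \le\rho\|x_J\|_2^2+\rho\|x_{J^c}\|_1
  \le\rho s+\rho\|x_{T^c}\|_1 .
\]
Hence
$(\mu-\rho)\|x_T\|_1\le(\mu-\rho)s\le\rho\|x_{T^c}\|_1+x_T^\top Gx$.
Add $\rho\|x_T\|_1$ to both sides, and use the Cauchy--Schwarz inequality
$(x_T^\top Gx)^2\le(x_T^\top Gx_T)(x^\top Gx)\le s(\mu+\rho)\,x^\top Gx$.
\end{proof}

We now state the conditions on the noise and the design. They are
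Assumptions~2 and~3 of \citet{HXX26}, with the same constants.

\begin{assumption}\label{as:noise}
For some $\kappa>1$,
\[
  \Big\|\frac1n\sum_{i=1}^n\psi_\tau(\epsilon_i)\,\widetilde z_i\Big\|_\infty
  \le\frac{\lambda}{\kappa}.
\]
\end{assumption}

Define the set of inliers, their Gram matrix and a cone by
\begin{gather*}
  \mathcal I_\tau:=\{i:|\epsilon_i|\le\tau/2\},\qquad
  G:=\frac1n\sum_{i\in\mathcal I_\tau}\widetilde z_i\widetilde z_i^\top,\\
  \mathcal C(S):=\big\{x\in\R^p:\ C^\top x=0,\
  (\kappa-1)\|x_{S^c}\|_1\le(\kappa+1)\|x_S\|_1\big\}.
\end{gather*}

\begin{assumption}\label{as:design}
There are positive constants $K_Z$, $\phi_I$, $\dl$, $\du$ and $\phi_0$ with
the following properties.
\begin{itemize}
\item[(a)] We have $\|\widetilde z_i\|_2\le K_Z$ for all $i$,
$x^\top Gx\ge\phi_I\|x\|_2^2$ for all $x\in\mathcal C(S)$, and
\[
  \frac{2(\kappa+1)\sqrt s\,\lambda}{\kappa\phi_I}<\frac{\tau}{2K_Z}.
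\]
\item[(b)] We have $x^\top Gx\ge\dl\|x\|_2^2$ and
$n^{-1}\|\widetilde Zx\|_2^2\le\du\|x\|_2^2$ for all $2s$-sparse $x$, and
\[
  (3\kappa-1)\dl-(\kappa+1)\du\ge4\kappa\phi_0 .
\]
\end{itemize}
\end{assumption}

Since $x^\top Gx\le n^{-1}\|\widetilde Zx\|_2^2$, part (b) implies that $G$ has
the RIP of order $2s$ with
\[
  \mu:=\tfrac12(\du+\dl),\qquad \rho:=\tfrac12(\du-\dl).
\]
In this notation, the last inequality of (b) is
$2(\kappa-1)\mu-4\kappa\rho\ge4\kappa\phi_0$, that is,
\begin{equation}\label{eq:gap}
  \phi_0+\rho\le\frac\mu2\Big(1-\frac1\kappa\Big).
\end{equation}

\begin{rmk}
The remaining hypothesis of \citet{HXX26}, their Assumption~1, is that
$\|I_p-P_C\|_\infty\le k_0$ for a constant $k_0\ge1$. We do not use it. Both
that hypothesis and the last inequality of (b) go back to
\citet[Conditions~1 and~5]{Shi16}.
\end{rmk}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:design}, every solution
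$\hat\beta$ of \eqref{eq:estimator} satisfies
\[
  \|\hat\beta-\beta^*\|_1
  \le\frac{\du}{\du+\dl}\cdot\frac{s\lambda}{\phi_0}
  <\frac{3s\lambda}{4\phi_0}.
\]
In particular, \eqref{eq:HXX} holds for every $k_0\ge1$.
\end{theorem}

\begin{proof}
Let $\Delta:=\hat\beta-\beta^*$, which we may assume to be nonzero, and put
\[
  v_i:=\widetilde z_i^\top\Delta=z_i^\top\Delta,\qquad
  q:=\Delta^\top G\Delta,\qquad
  D:=2\|\Delta_S\|_1-\Big(1-\frac1\kappa\Big)\|\Delta\|_1 .
\]

\emph{Step 1: optimality along a segment.}
For $0<\eta\le1$, the point $(1-\eta)\hat\beta+\eta\beta^*$ is feasible, and
its $\ell_1$ norm is at most $(1-\eta)\|\hat\beta\|_1+\eta\|\beta^*\|_1$.
Compare its objective value with that of $\hat\beta$, divide by $\eta$, and let
$\eta\downarrow0$. The residuals at $\hat\beta$ are $\epsilon_i-v_i$, so
\[
  -\frac1n\sum_{i=1}^n\psi_\tau(\epsilon_i-v_i)\,v_i
  \le\lambda\big(\|\beta^*\|_1-\|\hat\beta\|_1\big)
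  \le\lambda\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).
\]
Assumption~\ref{as:noise} gives
$n^{-1}\sum_i\psi_\tau(\epsilon_i)v_i\le\lambda\|\Delta\|_1/\kappa$. Adding
the two inequalities, we obtain
\begin{equation}\label{eq:basic}
  \frac1n\sum_{i=1}^n
  \big[\psi_\tau(\epsilon_i)-\psi_\tau(\epsilon_i-v_i)\big]v_i\le\lambda D .
\end{equation}

\emph{Step 2: the bound $q\le\lambda D$.}
Let $r:=\tau/(2K_Z)$ and $t:=\min\{1,r/\|\Delta\|_2\}$, so that
$|tv_i|\le\tau/2$ for all $i$. Because $\psi_\tau$ is nondecreasing, every
summand in \eqref{eq:basic} is nonnegative, and for $i\in\mathcal I_\tau$ it is
at least
\[
  \big[\psi_\tau(\epsilon_i)-\psi_\tau(\epsilon_i-tv_i)\big]v_i=tv_i^2 ,
\]
as both arguments lie in $[-\tau,\tau]$. Thus $tq\le\lambda D$. In particular
$D\ge0$, which means that $\Delta\in\mathcal C(S)$. By
Assumption~\ref{as:design}(a),
\[
  t\phi_I\|\Delta\|_2^2\le tq\le\lambda D
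  \le\lambda\Big(1+\frac1\kappa\Big)\sqrt s\,\|\Delta\|_2
  <\phi_I\,r\,\|\Delta\|_2 .
\]
So $t<r/\|\Delta\|_2$, which forces $t=1$. Therefore $q\le\lambda D$.

\emph{Step 3: completing the square.}
Multiply \eqref{eq:gap} by $\|\Delta\|_1$ and use the definition of $D$. Then
apply Lemma~\ref{lem:key} with $x=\Delta$ and $T=S$, together with Step~2:
\[
  \phi_0\|\Delta\|_1
  \le\mu\|\Delta_S\|_1-\rho\|\Delta\|_1-\frac\mu2D
  \le\sqrt{s\du\,q}-\frac{\mu}{2\lambda}\,q
  \le\frac{s\lambda\du}{2\mu}.
\]
The last step is $a\sqrt q-bq\le a^2/(4b)$ for $b>0$. Finally,
$2\mu=\du+\dl$, and \eqref{eq:gap} gives $\rho<\mu/2$, so
$\du/(2\mu)=(\mu+\rho)/(2\mu)<3/4$.
\end{proof}

\begin{rmk}
As $\kappa$ grows, condition \eqref{eq:gap} admits every ratio $\rho/\mu<1/2$.
The short textbook proof of the null space property reaches only
$\rho/\mu<1/3$ \citep[see, e.g.,][Section~15.3]{BSS26}, so it cannot replace
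Lemma~\ref{lem:key}. The lemma covers the whole range, since $Gx=0$ implies
$\|x_T\|_1\le(\rho/\mu)\|x\|_1$. The threshold $1/2$ is not new, and longer
arguments reach $4/\sqrt{41}$ \citep{AS14} and $1/\sqrt2$ \citep{CZ14}.
\end{rmk}

\begin{rmk}\label{rmk:end}
If $s=0$, then \eqref{eq:basic} gives
$0\le-\lambda(1-1/\kappa)\|\Delta\|_1$, so $\hat\beta=\beta^*$ and
\eqref{eq:HXX} holds as well. For the squared loss of \citet{Shi16}, take
$\psi_\tau(u)=u$ and $\mathcal I_\tau=\{1,\dots,n\}$. The left side of
\eqref{eq:basic} is then exactly $q$, so Theorem~\ref{thm:main} holds for that
estimator without Step~2 or Assumption~\ref{as:design}(a).
\end{rmk}

\section{Conclusions}\label{sec:conclusion}

We have derived the error bound of \citet{HXX26} from one first-order
inequality and one elementary matrix inequality. The first compares the
estimator only with feasible points, so the constraints produce neither a
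multiplier nor the constant $k_0$. The second concerns the fixed Gram matrix of
the inliers, so no weights depending on the estimator arise. As a result, under
the original conditions on the noise and the design, the $\ell_1$ error is less
than $3s\lambda/(4\phi_0)$ for an arbitrary constraint matrix.

\end{document}
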